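# A Short Proof of the Logarithmic Buffer Bound for Hybrid Chunk Selection in a Mean-Field Model of P2P Streaming

Claude

*Autonomous unpublished manuscript*

*Abstract*—A peer in a live peer-to-peer (P2P) stream needs a buffer long enough for chunks to reach it before they are played. Ying, Srikant and Shakkottai proved that, in a mean-field model with $M$ peers, a hybrid of the rarest-first and greedy policies attains skip-free playout probability $q\ge 0.8$ with a buffer of size $O(\log M+\log\frac1{1-q})$. We give a short, self-contained proof of their theorem for the same model and policy. We write the miss probability as a product in two ways and average the factors. This shows that a buffer of size $\log_{5/4}M+8\ln\frac1{2(1-q)}$ suffices whenever $M\ge2$ and $1/2\le q<1$, which implies the original theorem with its explicit constants.

## I. INTRODUCTION

In mesh-based P2P streaming, a server hands each new chunk of a live stream to a single peer, and the other peers must pull it from one another before its playout time. A longer buffer gives the chunk more time to spread, but it also delays playback. The buffer length required depends on which chunk a peer asks for when it has a choice. The *rarest-first* policy asks for the newest chunk, and the *greedy* policy asks for the most urgent one.

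Zhou, Chiu and Lui [3], [4] introduced a mean-field model for comparing such policies and proposed mixing the two. Later work treats optimal priority orders in a finer model [5], limited upload capacity [6], and heterogeneous peers [7]. The work closest to ours is that of Ying, Srikant and Shakkottai [1], whose journal version is [2]. Their main theorem [1, Theorem 4] concerns the hybrid policy that changes from rarest-first to greedy once the buffer occupancy probability exceeds $1/2$. It bounds the required buffer size by $O(\log M+\log\frac1{1-q})$, with explicit constants.

The proof in [1] is by contradiction. It cuts the greedy part of the buffer at an auxiliary occupancy level $\delta$ and unrolls an inhomogeneous linear recursion below that level. It then analyzes a second recursion above the level and finds a range of $\delta$ for which the estimates are valid. We know of no other proof. Our comparisons and numbering refer to [1], as we have not had access to the text of [2].

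*Main results*

All results concern steady states of the mean-field model of Section II, with $M\ge2$ peers, buffer size $m$ and a target $1/2\le q<1$.

- The hybrid policy attains the target whenever
$$m\ge\log_{5/4}M+8\ln\frac1{2(1-q)}$$
(Theorem 3). For $q\ge0.8$ this condition is weaker than that of [1, Theorem 4], so that theorem follows in full (Corollary 4).
- The identity behind the proof also gives a lower bound. It shows that the buffer size above is within a factor of six of the minimum over all fixed priority orders (Proposition 2 and the second remark in Section V).

The proof treats the greedy part of the buffer in one piece. A peer misses a chunk exactly as often as it spends a slot receiving nothing. Each of these two probabilities is a product over buffer positions, and at every position a weighted average of the two factors is bounded away from one. The inequality of arithmetic and geometric means then finishes the proof, with no auxiliary level and no case distinction.

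Two ingredients are borrowed, and we prove both. Lemma 1 is the telescoping computation of [3] and [1, Lemma 5], stated for an arbitrary priority order. The estimate for the rarest-first part is essentially that of [1]. Our contribution is to use both products over the whole greedy range and to average them.

## II. BACKGROUND AND MODEL

We use the model of [3], [1]. In each time slot the server gives a new chunk to one of $M\ge2$ peers, chosen uniformly at random. Each peer has buffer positions $1,\dots,m$. A chunk starts in position $1$, advances one position per slot, and is played from position $m$. Every peer that is not served by the server contacts a random peer. A position is *useful* if the contacted peer holds its chunk and the requesting peer does not.

A *priority policy* is a fixed ordering of the positions $1,\dots,m-1$, and the peer downloads from the first useful position, if there is one. We write $j\succ i$ when $j$ precedes $i$ in this ordering.

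Let $p_i$ be the steady-state probability that position $i$ is occupied, denoted $p_{(\mu,m)}(i)$ in [1]. The model treats occupancies as independent, so position $i$ is useful with probability $p_i(1-p_i)$. The steady-state equations are, for $1\le i<m$,
$$p_1=\frac1M,\qquad p_{i+1}=p_i+s_i\,p_i(1-p_i), \tag{1}$$
$$s_i=\Big(1-\frac1M\Big)\prod_{j\succ i}\big(1-p_j(1-p_j)\big). \tag{2}$$
Here $s_i$ is the probability that the peer makes a request and finds nothing useful ahead of $i$. Equation (2) is the selection probability used in the appendix of [1].

A *steady state* is any solution of (1)–(2) in $[0,1]^m$. One exists by Brouwer's fixed point theorem, since the right sides of (1) map this cube continuously into itself. Our bounds hold for every steady state. By (1), $p_i$ is nondecreasing in $i$. The skip-free playout probability is $p_m$.

## III. INSIGHTS FROM A FLUID APPROXIMATION

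This section only explains a choice of weights, and no proof depends on it.

Let $a$ be the occupancy probability where the greedy part begins, and let $u=1-p_m$. In that part the selection probability is roughly $s=p-a+u$. Replacing (1) by $dp/di=sp(1-p)$ gives the length of the greedy part as
$$\int_a^{1-u}\frac{dp}{s\,p(1-p)}.$$
The integrand is large at the lower end, where $s$ is small, and at the upper end, where $1-p$ is small. A single inequality covers both ends:
$$\frac{a(1-a)}{s\,p(1-p)}\le\frac1s+\frac a{1-p}.$$
Moreover, $1/s$ and $1/(1-p)$ have the same integral, $\ln\frac{1-a}{u}$. This suggests finding two discrete expressions for $u/(1-a)$ and combining them with weights $1$ and $a$.

## IV. DISCRETE TIME MODEL: A BALANCE IDENTITY AND A LOWER BOUND

*Lemma 1:* Consider a steady state of any priority policy. If $T$ is an initial segment of the priority order, then
$$\Big(1-\frac1M\Big)\prod_{j\in T}\big(1-p_j(1-p_j)\big)=1-\frac1M-\sum_{j\in T}(p_{j+1}-p_j). \tag{3}$$

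*Proof:* The two sides agree when $T$ is empty. If $i$ is the next position after $T$, the left side equals $s_i$. Adding $i$ to $T$ therefore lowers it by $s_ip_i(1-p_i)=p_{i+1}-p_i$, and lowers the right side by the same amount. ∎

Taking all positions in (3) gives
$$1-p_m=\Big(1-\frac1M\Big)\prod_{j=1}^{m-1}\big(1-p_j(1-p_j)\big). \tag{4}$$
In words, the probability of a miss equals the probability of an idle slot.

The following consequence is not needed for the main theorem. Its first bound is from [1, Lemma 1].

*Proposition 2:* Let $M\ge2$ and $1/2\le q<1$. If a steady state of a priority policy has $p_m\ge q$, then
$$m\ge\log_2M\qquad\text{and}\qquad m\ge1+\log_{4/3}\frac1{2(1-q)}.$$

*Proof:* By (1), $p_{i+1}\le2p_i$, so $1/2\le p_m\le2^{m-1}/M$. By (4), $1-q\ge\frac12(3/4)^{m-1}$. ∎

## V. DISCRETE TIME MODEL: HYBRID POLICY

Let $f(x)=x+x(1-x)^2$, and define the rarest-first occupancies by $r_1=1/M$ and $r_{i+1}=f(r_i)$.

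**Hybrid Policy [1]:** Let $n$ be the first index with $r_n>1/2$. The hybrid policy with switching parameter $\epsilon=1/2$ uses the priority order
$$1\succ2\succ\dots\succ n\succ m-1\succ m-2\succ\dots\succ n+1 .$$

*Theorem 3:* Let $M\ge2$ and $m\ge\log_{5/4}M$. Every steady state of the hybrid policy satisfies
$$1-p_m\le\frac12\exp\Big(-\frac{m-\log_{5/4}M}{8}\Big).$$
In particular, for $1/2\le q<1$, we have $p_m\ge q$ whenever
$$m\ge\log_{5/4}M+8\ln\frac1{2(1-q)}. \tag{5}$$

*Proof:* Put $a=r_{n+1}$ and $k=m-n-1$.

**Step 1.** We locate the switch. As long as $r_i\le1/2$, we have $r_{i+1}\ge\frac54r_i$. Thus $n$ is finite and $(5/4)^{n-2}/M\le r_{n-1}\le1/2$. Since $(5/4)^3<2$, it follows that $n+1<\log_{5/4}M$, and so
$$k>m-\log_{5/4}M\ge0. \tag{6}$$
Also $f$ is increasing, because $f'(x)=2-4x+3x^2>0$. Hence
$$\tfrac12<a\le f(f(\tfrac12))=\tfrac{365}{512}<\tfrac57. \tag{7}$$

**Step 2.** We write the miss probability in two ways. For $i\le n$, the positions ahead of $i$ are $1,\dots,i-1$, so (3) gives $s_i=1-p_i$. Hence $p_{i+1}=f(p_i)$ for these $i$, and $p_{n+1}=a$. For $n<i<m$, the positions ahead of $i$ are $1,\dots,n$ and $i+1,\dots,m-1$, so (3) gives
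$$s_i=1-a-(p_m-p_{i+1})\ge p_i-a. \tag{8}$$
Set $X_i=1-p_i(1-p_i)$ and $Y_i=1-s_ip_i$, both of which are nonnegative. Then
$$\frac{1-p_m}{1-a}=\prod_{i=n+1}^{m-1}X_i=\prod_{i=n+1}^{m-1}Y_i. \tag{9}$$
The first product is (4) divided by (3) with $T=\{1,\dots,n\}$. The second comes from (1), written as $1-p_{i+1}=(1-p_i)Y_i$.

**Step 3.** We average. For $n<i<m$ we have $a\le p_i\le1$, so (8) gives
$$\begin{aligned}X_i+aY_i&\le1-p_i(1-p_i)+a-ap_i(p_i-a)\\&=1+a^2-(1-a)(p_i-a)(1-p_i)\;\le\;1+a^2.\end{aligned}$$
By (9), the $k$ numbers $X_i$ and the $k$ numbers $Y_i$ have the same geometric mean $g$. A geometric mean is at most the arithmetic mean, so
$$(1+a)\,g\le\frac1k\sum_{i=n+1}^{m-1}(X_i+aY_i)\le1+a^2 .$$
Therefore
$$1-p_m=(1-a)\,g^k\le(1-a)\Big(\frac{1+a^2}{1+a}\Big)^{k}. \tag{10}$$
By (7), $42(1+a^2)-37(1+a)=(6a-1)(7a-5)<0$, so the ratio in (10) is less than $37/42<e^{-1/8}$. Since $1-a<1/2$, the theorem follows from (6). ∎

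We now recover the theorem of [1]. Its statement has $-\delta$ in one place where its proof [1, eq. (28)] has $+\delta$. The corollary covers both readings.

*Corollary 4 ([1, Theorem 4]):* Let $M\ge2$ and $0.8\le q<1$. Set $\epsilon=0.5$, $\delta=0.8$, $\alpha=\epsilon(1-\delta)$ and $\epsilon_2=f(f(\epsilon))$. Suppose that, for either choice of sign,
$$m\ge\frac{\ln\frac{1-\delta}{1-q}}{\ln\frac1{1-\delta(1-\epsilon_2-q\pm\delta)}}+2+\frac{\ln\frac\delta{1-q}}{\ln\frac1{1-\alpha}}+\frac{\ln(2M\epsilon)}{\ln(1+(1-\epsilon)^2)}. \tag{11}$$
Then every steady state of the hybrid policy has $p_m\ge q$.

The Appendix checks that (11) implies (5).

**Remark:** For $M=10{,}000$ and $q=0.999$, condition (5) asks for a buffer of size $91$. Condition (11) asks for $180$ with the plus sign and $101$ with the minus sign.

**Remark:** Let $M\ge2$ and $1/2\le q<1$, and let $m^*$ be the least buffer size at which some priority policy has a steady state attaining $q$. By Proposition 2, the right side of (5) is at most $3.11\,m^*+2.31\,(m^*-1)$. The least integer satisfying (5) is therefore below $6m^*$.

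## VI. CONCLUSION

In the mean-field model, the logarithmic buffer bound for the hybrid policy follows from one telescoping identity and the inequality of arithmetic and geometric means. The argument gives a smaller sufficient buffer size than [1] and covers all targets $1/2\le q<1$. Like the theorem of [1], it is a statement about the steady-state equations, and it does not estimate how closely they describe a finite random network.

## APPENDIX

*Proof of Corollary 4:* Let $L=\ln\frac1{2(1-q)}>0$. The last term of (11) equals $\log_{5/4}M$. The third term is at least $L/\ln(10/9)>9.49L$.

The numerator of the first term lies in $[0,L]$, and $\epsilon_2=365/512$. With the plus sign, $0<1-\epsilon_2-q+\delta<1$, so the first term is nonnegative. With the minus sign,
$$1-\delta(1-\epsilon_2-q-\delta)=1+0.8\,(q+\epsilon_2-0.2)>2,$$
so the first term is at least $-L/\ln2>-1.45L$.

In both cases the right side of (11) exceeds $\log_{5/4}M+8L$, and Theorem 3 applies. ∎
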